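# Functional principal components without a covariance operator: What the classical estimator recovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For elliptical functional data with infinite variance, the leading eigenfunctions of the sample covariance operator have random limits. We show that the later ones can nevertheless be consistent. Let $\nu\in(0,2)$ be the tail index, let $\lambda_k$ be the eigenvalues of the scatter operator, and let $j\to\infty$ with $j=o(n)$. The $j$th sample direction is consistent if and only if $\sum_{k\ne j}\lambda_j\lambda_k/(\lambda_j-\lambda_k)^2=o(j)$. It then has the expansion familiar from Gaussian samples, with $n$ replaced by $\nu j/(2-\nu)$. Under polynomial decay the condition fails, and we determine exactly how much is recovered. For Brownian motion with Cauchy scaling, the first $j$ sample directions asymptotically leave $27/16$ times the smallest possible residual.

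## 1. Introduction

Projection pursuit obtains principal directions by maximizing a scale $s_n$ of the projected data. For observations $X_1,\dots,X_n$ in a Hilbert space, the first direction is
$$
\widehat\phi_1=\mathop{\arg\max}_{\|\alpha\|=1}s_n(\langle\alpha,X_1\rangle,\dots,\langle\alpha,X_n\rangle),
$$
and each later one is sought in the orthogonal complement of its predecessors. Bali, Boente, Tyler and Wang (2011) proved that robust scales give consistent directions at elliptical distributions, with no moment conditions. Their simulations also applied the standard deviation to elliptical Cauchy data of rank three. They noticed, in their Section 8.4, that the resulting directions retained some resemblance to the true ones, and left this unexplained.

This paper asks which directions the classical estimator recovers when there is no covariance operator to estimate.

For a fixed index, the behavior of the estimator is well understood. Dauxois, Pousse and Romain (1982) proved asymptotic normality under four moments, and Kokoszka, Stoev and Xiong (2019) obtained stable fluctuations for tail indices between two and four. Below two, Kokoszka and Kulik (2023) showed that the normalized sample covariance operator has a stable random limit, so that the limits of its eigenfunctions are random too. Work on this range has therefore mostly sought other estimators; see Sayde et al. (2026) for a recent example.

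For a growing index, expansions and bounds are given by Wahl (2019), Jirak and Wahl (2023) and Jirak et al. (2024). They treat the sample covariance as a perturbation of the population covariance and assume at least four moments. Random matrix results for elliptical and separable models, such as those of El Karoui (2009) and Ding and Yang (2021), concern a dimension proportional to $n$. We know of no consistency result for classical principal directions in a fixed elliptical model with tail index below two.

We prove that such consistency does occur, at growing indices, and give a necessary and sufficient condition that is valid for every spectrum. The sample size does not enter the condition or the rate. Its role is taken by the index: under the Cauchy model, the error of the $j$th direction follows the Gaussian formula for a sample of size $j$.

Sections 2 and 3 describe the model and the estimators. Section 4 gives the consistency criterion and the expansion, and Section 5 describes what is recovered when the criterion fails. The resolvent estimates behind these results are stated in Section 6. Section 7 contains concluding remarks, and all proofs are in the Appendix.

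## 2. Preliminaries

### 2.1. Elliptical elements

Let $V$ be a centered Gaussian element of a separable Hilbert space, with covariance operator $\Gamma=\sum_k\lambda_k\phi_k\otimes\phi_k$, where $\lambda_1\ge\lambda_2\ge\cdots$. For a random variable $Z$ independent of $V$, the element
$$
X=\mu+ZV\tag{2.1}
$$
is elliptical with scatter operator $\Gamma$. Every elliptical element of infinite rank has this form [Boente, Salibián-Barrera and Tyler (2014)]. The $\phi_k$ are the directions estimated by robust projection pursuit. They remain meaningful when $\mathbb EZ^2=\infty$.

### 2.2. The Gaussian benchmark

Suppose that $Z=1$, that $j$ is fixed and that $\lambda_j$ is simple. The classical estimator then satisfies
$$
\sqrt n(\widehat\phi_j-\phi_j)\xrightarrow{d}\sum_{k\ne j}\frac{\sqrt{\lambda_j\lambda_k}}{\lambda_j-\lambda_k}Y_k\phi_k,\tag{2.2}
$$
with independent standard normal $Y_k$ [Dauxois, Pousse and Romain (1982)]. The mean squared norm of the limit is
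$$
\Delta_j=\sum_{k\ne j}\frac{\lambda_j\lambda_k}{(\lambda_j-\lambda_k)^2}.
$$
We set $\Delta_j=\infty$ if $\lambda_j$ is not simple.

## 3. The estimators

When $s_n$ is the standard deviation, the projection-pursuit directions $\widehat\phi_i$ and values $\widehat\lambda_i$ are the ordered eigenelements of
$$
\widehat\Gamma=\frac1n\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X).
$$
Signs are chosen so that $\langle\widehat\phi_i,\phi_i\rangle\ge0$. Let $\widehat P_j$ be the orthogonal projection onto the span of $\widehat\phi_1,\dots,\widehat\phi_j$, and put
$$
R_j=\frac{\operatorname{tr}\{\Gamma(I-\widehat P_j)\}}{\sum_{k>j}\lambda_k}\ge1.
$$
This is the mean squared residual of a new centered observation, given its value of $Z$, relative to the best that a $j$-dimensional subspace can achieve.

To normalize $\widehat\lambda_j$, define $\kappa_n$ and $m_n$ by
$$
\mathbb E\frac{Z^2}{Z^2+\kappa_n}=\frac jn,\qquad m_n=\frac{j\kappa_n}{n}=\mathbb E\frac{Z^2}{1+Z^2/\kappa_n}.
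$$
Thus $m_n$ is a second moment truncated near the $j$th largest value of $Z^2$ in the sample.

## 4. Consistency results

The following assumptions are in force throughout.

**(S0)** The $X_i$ are independent copies of (2.1), and $\Gamma$ has infinite rank.

**(S1)** $\mathbb P(|Z|>t)$ is regularly varying with index $-\nu$, where $0<\nu<2$.

**(S2)** $j=j_n\to\infty$ and $j/n\to0$.

*Some remarks.* (i) Assumption (S1) covers Student elements with fewer than two degrees of freedom and non-Gaussian elliptical stable elements. In the Cauchy model, $1/Z$ is the absolute value of a standard normal variable, $\nu=1$ and $m_n\sim\pi n/(2j)$.

(ii) No regularity is required of the eigenvalues, and $j$ may grow arbitrarily slowly.

**Theorem 4.1.** *Under* (S0)–(S2),
$$
\langle\widehat\phi_j,\phi_j\rangle^2\xrightarrow{p}1\qquad\text{if and only if}\qquad\Delta_j/j\to0.
$$

The next result gives the error whenever the estimator is consistent.

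**Theorem 4.2.** *Assume* (S0)–(S2) *and $\Delta_j/j\to0$, and let $N=\nu j/(2-\nu)$. Then:*

(a) $\widehat\lambda_j/(m_n\lambda_j)\xrightarrow{p}1$.

(b) *There are random variables $\xi_k=\xi_{n,k}$, with $\limsup_n\sup_k\mathbb E\xi_k^2<\infty$, such that*
$$
\Big\|\widehat\phi_j-\phi_j-\frac1{\sqrt N}\sum_{k\ne j}\frac{\sqrt{\lambda_j\lambda_k}}{\lambda_j-\lambda_k}\xi_k\phi_k\Big\|=o_p\big(\sqrt{\Delta_j/N}\big).
$$

(c) *For fixed $d$ and any distinct indices $k_1,\dots,k_d\ne j$, which may depend on $n$, the vector $(\xi_{k_1},\dots,\xi_{k_d})$ converges in distribution to a standard normal vector.*

Comparison with (2.2) identifies $N$ as an effective sample size. Informally, the earlier directions absorb the roughly $j$ largest observations. What remains is dominated by a further group of order $j$, whose members have comparable sizes and so average out.

**Corollary 4.1.** *Assume* (S0)–(S2), *with $\lambda_k=\exp(-k^\gamma)$ and $\gamma>0$. Then $\widehat\phi_j$ is consistent if and only if $\gamma>1/2$. For $1/2<\gamma<1$,*
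$$
\frac{\nu\gamma^2}{2-\nu}\,j^{2\gamma-1}\|\widehat\phi_j-\phi_j\|^2\xrightarrow{d}\sum_{m\in\mathbb Z\setminus\{0\}}\frac{Y_m^2}{m^2},
$$
*where the $Y_m$ are independent standard normal variables.*

## 5. Partial recovery

Even when individual directions are lost, their span is within a bounded factor of the optimum.

**Theorem 5.1.** *Under* (S0)–(S2), *$R_j=O_p(1)$.*

For polynomially decaying eigenvalues the loss can be computed exactly. For $u>1$, write
$$
c_u=\int_0^\infty\frac{ds}{1+s^u}=\frac{\pi/u}{\sin(\pi/u)}.
$$

**Theorem 5.2.** *Assume* (S0)–(S2), *and let $\lambda_k$ be regularly varying with index $-b$, where $b>1$. Put $\theta=b-1+2/\nu$ and $p=b/\theta\in(0,1)$. For every $s>0$, the following limits hold in probability:*

(a) $\widehat\lambda_{\lceil sj\rceil}/(m_n\lambda_j)\to c_b^b(c_\theta s)^{-\theta}$;

(b) $\displaystyle\sum_{i\le sj}\langle\widehat\phi_i,\phi_j\rangle^2\to\frac{\sin\pi p}{\pi p}\int_0^{(sc_\theta/c_b)^b}\frac{dy}{y^2+2y\cos\pi p+1}$;

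(c) $\displaystyle R_j\to\Big(\frac{c_b}{c_\theta}\Big)^b\,\frac{\sin\{\pi(b-1)/\theta\}}{\sin(\pi/\theta)}$.

The limit in (b) is a continuous distribution function in $s$, a transform of the law of Lamperti (1958). Thus $\phi_j$ is spread over sample directions with indices of order $j$, and $\max_i\langle\widehat\phi_i,\phi_j\rangle^2\to0$ in probability.

**Remark 5.1.** If $V$ is Brownian motion, then $b=2$ and the limit in (c) is $\{(\theta/2)\sin(\pi/\theta)\}^2$. Under the Cauchy model $\theta=3$, which gives $27/16$. For general $b$, the limit tends to $1$ as $\nu\uparrow2$ and to $(b-1)c_b^b$ as $\nu\downarrow0$. The latter is the constant found by Dereziński et al. (2020) for the span of $j$ Gaussian observations.

## 6. Some resolvent results

Let $G$ be an $n\times\infty$ matrix of independent standard normal variables, with columns $g_k$. Given weights $w_1\ge\dots\ge w_n\ge0$ and a summable sequence $\ell_k\ge0$, set
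$$
A=\operatorname{diag}(w_i),\quad L=\operatorname{diag}(\ell_k),\quad B=j^{-1/2}A^{1/2}GL^{1/2},\quad S=B^{\mathrm T}B,\quad K=BB^{\mathrm T}.
$$
Denote the eigenvalues of $K$ by $\tau_1\ge\dots\ge\tau_n$, and put $a=\nu/2$.

**Lemma 6.1.** *The matrix of $\widehat\Gamma$ in the system $\{\phi_k\}$ is $m_n\lambda_jS$, where $\ell_k=\lambda_k/\lambda_j$ and the weights are random and independent of $G$. With probability tending to one, the weights lie in sets $\mathcal W_n$ such that every sequence chosen from these sets satisfies*
$$
\frac1j\sum_i\frac{tw_i}{1+tw_i}\to t^a,\qquad\frac1j\#\{i:w_i>t\}\to\frac{\sin\pi a}{\pi a}\,t^{-a}\qquad(t>0).\tag{6.1}
$$

From now on the weights are deterministic and satisfy (6.1). Given a constant $C_0$, call $L$ *admissible* if
$$
\#\{k:\ell_k\ge1\}\ge j-C_0,\qquad\sum_k\min(\ell_k,1)\le C_0j.
$$
A superscript $(k)$ means that $\ell_k$ is replaced by zero. This preserves admissibility, with constant $C_0+1$. For $z\notin[0,\infty)$, define
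$$
H(z)=A^{1/2}(K-z)^{-1}A^{1/2},\qquad h=\frac1j\operatorname{tr}H,\qquad\bar h=\mathbb Eh,
$$
$$
q_k=\frac1jg_k^{\mathrm T}H^{(k)}g_k,\qquad\rho_k=\frac{1+\ell_k\bar h}{1+\ell_kq_k},\qquad D=\sum_i\frac{\tau_i}{|\tau_i-z|^2}.
$$
The Schur complement and Sherman–Morrison formulas give
$$
(S-z)^{-1}_{kk}=-\frac1{z(1+\ell_kq_k)},\qquad Hg_k=\frac{H^{(k)}g_k}{1+\ell_kq_k}.\tag{6.2}
$$

We write $\|\cdot\|_{\mathcal F}$ for the Hilbert–Schmidt norm and $|Y|_r=(\mathbb E|Y|^r)^{1/r}$, where $r\ge2$ is arbitrary. The positive constants $c,C$ may depend on $r$, $C_0$, the sequence of weights and other fixed numbers, but not on $n$, $i$, $k$ or $L$. Bounds are asserted for all large $n$.

**Lemma 6.2.** *Let $L$ be admissible, and let $\Theta\ge1$ be the smallest number such that*
$$
A\preceq\Theta(I+K),\qquad L\preceq\Theta(I+S),\qquad\|A^{1/2}(I+K)^{-1}BL^{1/2}\|\le\Theta.
$$

(a) *$|\Theta|_r\le C$ and $h(-1)\le C\Theta$.*

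(b) *For fixed $x>0$, $\operatorname{var}\{\min(\tau_i,x)\}\le C/j$.*

(c) *Fix $\delta>0$, and let $z=x+\mathrm i\eta$ with $1/C_0\le x\le C_0$ and $0<\eta\le1$. With probability at least $1-\delta$, we have $\operatorname{Im}h(z)\ge c\eta$, and $-\operatorname{Re}H(z)$ has at least $j$ eigenvalues exceeding $c$.*

The next lemma reaches distance $j^{-1/2}$ from the real axis with no logarithmic loss. This is what makes Theorem 4.1 sharp.

**Lemma 6.3.** *Let $L$ be admissible.*

(a) *Let $z=x+\mathrm i\eta$ with $1/C_0\le x\le C_0$ and $j^{-1/2}\le\eta\le1$, and put $y=\operatorname{Im}\bar h(z)$. Then, uniformly in $z$, we have $y\ge c\eta$ and*
$$
|q_k-\bar h|_r+\frac1j\big|\|H^{(k)}\|_{\mathcal F}\big|_r\le C\sqrt{\frac y{j\eta}},\qquad|\rho_k-1|_r\le\frac C{\sqrt j\,\eta},
$$
$$
|D|_r\le C\,\frac y\eta\sum_k\frac{\ell_k}{|1+\ell_k\bar h|^2}.
$$

(b) *For fixed $z<0$, we have $c\le\bar h\le C$. Each of $h-\bar h$, $q_k-\bar h$, $\rho_k-1$ and $\|H^{(k)}\|_{\mathcal F}/j$ has $L^r$ norm at most $Cj^{-1/2}$.*

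**Lemma 6.4.** *Let $L$ be admissible, and suppose that $j^{-1}\sum_kt\ell_k/(1+t\ell_k)\to c_*t^\beta$ for all $t>0$, where $c_*>0$ and $0\le\beta<1$.*

(a) *For $x>0$, the numbers $\bar h(-x)$ and $j^{-1}\sum_k\ell_k/\{1+\ell_k\bar h(-x)\}$ converge to the unique positive $h_x$ and $t_x$ satisfying*
$$
t_xh_x=(t_x/x)^a=c_*h_x^\beta.\tag{6.3}
$$

(b) *If $\beta=0$ and $c_*=1$, then $h_x=1/x$ and $j^{-1}\operatorname{tr}\{H(-1)^2\}\xrightarrow{p}(1-a)/a$.*

The techniques come from random matrix theory. Column deletion follows Silverstein and Bai (1995), and the use of Poincaré inequalities follows Pastur and Shcherbina (2011). Equation (6.3) is a scaling limit of equations of the type in El Karoui (2009), and overlaps are read from the resolvent as in Ledoit and Péché (2011). The idea of deforming a model to count the eigenvalues on each side of a gap goes back to Bai and Silverstein (1999).

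## 7. Concluding remarks

At an elliptical distribution with infinite variance, the classical estimator has three kinds of behavior.

(a) Directions of fixed index have random limits, as was already known.

(b) Directions of growing index are consistent exactly when $\Delta_j=o(j)$. Their effective sample size is then $\nu j/(2-\nu)$.

(c) Under polynomial decay, individual directions are lost, but their span exceeds the optimal residual only by an explicit constant factor.

These results do not make the classical estimator robust. They depend on the large observations having the same shape as the others, and robust scales are still needed for the leading directions. Since the asymptotics are in the index, they give no quantitative statement about the rank-three experiment that prompted the question. We have also not determined how $\phi_j$ is spread when $\gamma\le1/2$ in Corollary 4.1.

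## Appendix

We use four standard Gaussian facts. In them, $G$ is a standard Gaussian matrix, $g$ and $g'$ are independent standard Gaussian vectors, and $s_{\min}$ is the smallest singular value.

**(G1)** For fixed matrices, $\big|\|M_1GM_2\|\big|_r\le C(\|M_1\|\|M_2\|_{\mathcal F}+\|M_1\|_{\mathcal F}\|M_2\|)$.

**(G2)** If $G$ has $m$ rows and at most $m/2$ columns, then $|\sqrt m/s_{\min}(G)|_r\le C$ for $m\ge m_0(r)$.

**(G3)** For locally Lipschitz $f$, $|f(G)-\mathbb Ef(G)|_r\le C\big|\|\nabla f(G)\|_{\mathcal F}\big|_r$. In particular, $|g^{\mathrm T}Mg-\operatorname{tr}M|_r+|g^{\mathrm T}Mg'|_r\le C\|M\|_{\mathcal F}$.

**(G4)** If $G$ has $j$ rows and $0\preceq M\preceq I$, then $\|GMG^{\mathrm T}-(\operatorname{tr}M)I\|\le C(j+\sqrt{j\operatorname{tr}M})$ with probability at least $1-2e^{-j}$.

For (G1) and (G2) see Halko, Martinsson and Tropp (2011, Section 10), and for (G3) see Pisier (1986). Fact (G4) is Bernstein's inequality applied on a $1/4$-net of the sphere. Infinitely many columns are handled by truncating $L$ and passing to the limit. For Karamata's theorem and Potter's bounds, see Bingham, Goldie and Teugels (1987).

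### Proof of Lemma 6.1

Let $G_0$ have entries $\lambda_k^{-1/2}\langle V_i,\phi_k\rangle$, and put $\Lambda=\operatorname{diag}(\lambda_k)$ and $\mathbf Z=(Z_1,\dots,Z_n)^{\mathrm T}$. The matrix of $n\widehat\Gamma$ is
$$
\Lambda^{1/2}G_0^{\mathrm T}\{\operatorname{diag}(Z_i^2)-\mathbf Z\mathbf Z^{\mathrm T}/n\}G_0\Lambda^{1/2}.
$$
Write the matrix in braces as $\kappa_nO^{\mathrm T}AO$ with $O$ orthogonal. Then $G=OG_0$ is standard Gaussian and independent of $\mathbf Z$, which proves the first claim.

By regular variation, as $\kappa\to\infty$,
$$
\mathbb E\frac{Z^2}{Z^2+\kappa}=\int_0^\infty\frac{\mathbb P(Z^2>\kappa s)}{(1+s)^2}\,ds\sim\frac{\pi a}{\sin\pi a}\,\mathbb P(Z^2>\kappa).
$$
Also $\kappa_n\to\infty$ by (S2). With $Z_i^2/\kappa_n$ in place of $w_i$, the left sides of (6.1) therefore have the stated limiting means, and their variances are $O(1/j)$. By interlacing, passing to the $w_i$ changes them by at most $1/j$. A diagonal argument over rational $t$ gives the sets $\mathcal W_n$. Monotonicity extends (6.1) to all $t$, locally uniformly. ∎

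A limit proved for every deterministic sequence satisfying (6.1) holds uniformly on $\mathcal W_n$, and hence unconditionally. Conversely, unconditional consistency implies conditional consistency along some such sequence. It thus suffices to treat deterministic weights. The variables $\xi_k$ are set to zero off $\mathcal W_n$.

Lemmas 6.2 and 6.3 use only the following consequences of (6.1):
$$
\sum_i\min(w_i,1)\le Cj,\qquad\liminf_n w_{\lceil Mj\rceil}>0\ \text{ for each }M>0,\qquad\#\{i:w_i>t_0\}\le j/5\ \text{ for some }t_0\ge1.\tag{A.1}
$$

### Proof of Lemma 6.2

(a) Let $\mathcal I=\{k:\ell_k>1\}$, a set of at most $C_0j$ columns. Let $\mathcal J$ consist of the first $\lceil2C_0j\rceil$ rows, on which $w_i\ge c$. For any $u$ and $f=L^{1/2}u$,
$$
s_{\min}(G_{\mathcal J\mathcal I})\|f_{\mathcal I}\|\le C\sqrt j\,\|Bu\|+\|G_{\mathcal J\mathcal I^c}f_{\mathcal I^c}\|.\tag{A.2}
$$
Since $\|f_{\mathcal I^c}\|\le\|u\|$, facts (G1) and (G2) give $L\preceq\Theta_1(I+S)$ with $|\Theta_1|_r\le C$.

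Now exchange rows and columns. Take $\mathcal I=\{i:w_i>t_0\}$, and let $\mathcal J$ be a set of $\lceil j/2\rceil$ columns with $\ell_k\ge1$. The same argument gives
$$
\|A^{1/2}v\|\le\Theta_2\big(\|v\|+\|L_{\mathcal J}^{-1/2}(B^{\mathrm T}v)_{\mathcal J}\|\big),\qquad|\Theta_2|_r\le C.\tag{A.3}
$$
In particular, $A\preceq2\Theta_2^2(I+K)$.

For a unit vector $f$, apply (A.3) to $v=(I+K)^{-1}BL^{1/2}f=B(I+S)^{-1}L^{1/2}f$. Here $\|v\|\le\Theta_1^{1/2}$ and $B^{\mathrm T}v=L^{1/2}f-(I+S)^{-1}L^{1/2}f$. Hence $\|A^{1/2}v\|\le\Theta_2(1+2\Theta_1^{1/2})$, and so $|\Theta|_r\le C$. Finally, $H(-1)_{ii}\le\min(w_i,\Theta)$, so (A.1) gives $h(-1)\le C\Theta$.

(b) The nonzero singular values of $B$ are almost surely simple. If $v$ and $u$ are the singular vectors belonging to $\tau_i$, then
$$
\|\nabla\tau_i\|_{\mathcal F}^2=\frac{4\tau_i}j\|A^{1/2}v\|^2\|L^{1/2}u\|^2\le\frac{4\tau_i(1+\tau_i)^2\Theta^2}j.
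$$
Apply (G3) to $\min(\tau_i,x)$.

(c) Delete from $B$ the rows with $w_i>1$ and the columns with $\ell_k>1$. This is a change of rank at most $Cj$, and the remainder has expected squared Hilbert–Schmidt norm at most $Cj$. With probability at least $1-\delta$, therefore, at most $m=\lceil Cj\rceil$ eigenvalues of $K$ exceed $x/2$.

Consider the real vectors $f$ supported on the first $m+j$ coordinates such that $A^{1/2}f$ is orthogonal to the corresponding eigenvectors. They form a space of dimension at least $j$. Since $w_{m+j}\ge c$, on this space
$$
-f^{\mathrm T}(\operatorname{Re}H)f\ge c\|f\|^2,\qquad f^{\mathrm T}(\operatorname{Im}H)f\ge c\eta\|f\|^2.
$$
Both claims follow, because $\operatorname{Im}H\succeq0$. ∎

### Proof of Lemma 6.3

Let $v_i$ be orthonormal eigenvectors of $K$, and put
$$
f_i=(1+\tau_i)^{-1/2}A^{1/2}v_i,\qquad Q=\frac1j\sum_i\|f_i\|^2\delta_{\tau_i}.
$$
Then $H(z)=\sum_i\frac{1+\tau_i}{\tau_i-z}f_if_i^{\mathrm T}$, and $Q$ has total mass $h(-1)$. Since $\sum_if_if_i^{\mathrm T}\preceq\Theta I$, any function $\omega$ satisfies
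$$
\Big\|\sum_i\omega(\tau_i)f_if_i^{\mathrm T}\Big\|\le\Theta\sup|\omega|,\qquad\frac1j\Big\|\sum_i\omega(\tau_i)f_if_i^{\mathrm T}\Big\|_{\mathcal F}^2\le\Theta\int|\omega|^2dQ.\tag{A.4}
$$

(a) Lemma 6.2(c) gives $y\ge c\eta$. By (A.4), $\|H\|\le C\Theta/\eta$ and $\|H\|_{\mathcal F}^2\le j\Theta U$, where
$$
U=\int\frac{(1+\tau)^2}{|\tau-z|^2}\,dQ\le C\Big(\frac{\operatorname{Im}h}\eta+\Theta\Big).
$$
Differentiation with respect to $G$ gives $\nabla h=-2j^{-3/2}HA^{1/2}(K-z)^{-1}BL^{1/2}$. Write
$$
(K-z)^{-1}=(K+I)^{-1}+(1+z)(K-z)^{-1}(K+I)^{-1}.
$$
The definition of $\Theta$ then yields
$$
\|A^{1/2}(K-z)^{-1}BL^{1/2}\|\le\Theta+C\Theta\sup_{\tau\ge0}\frac{\sqrt\tau}{|\tau-z|}\le\frac{C\Theta}\eta.
$$
As $\eta\ge j^{-1/2}$, we get $\|\nabla h\|_{\mathcal F}\le C\Theta^{3/2}(U/j)^{1/2}$. Put $d=|h-\bar h|_r$. By (G3) and Hölder's inequality,
$$
d^2\le\frac{C|U|_r}j\le\frac{C(y+d)}{j\eta}\le Cy(y+d).
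$$
Hence $d\le Cy$. It follows that $|U|_r\le Cy/\eta$ and $d^2\le Cy/(j\eta)$.

The matrix $H-H^{(k)}$ has rank at most one, and both terms have operator norm $O(1/\eta)$ in $L^r$. Therefore
$$
\big|\operatorname{tr}(H-H^{(k)})\big|_r+\big|\|H-H^{(k)}\|_{\mathcal F}\big|_r\le C/\eta.\tag{A.5}
$$
This gives the bound on $\|H^{(k)}\|_{\mathcal F}$. The bound on $e=|q_k-\bar h|$ follows from (G3), since $g_k$ is independent of $H^{(k)}$.

By (6.2) and $L\preceq\Theta(I+S)$, we have $\ell_k/|1+\ell_kq_k|\le C\Theta/\eta$. Also $\ell_k/|1+\ell_k\bar h|\le1/y$. The two expressions
$$
\rho_k-1=\frac{\ell_k(\bar h-q_k)}{1+\ell_kq_k}=\rho_k\,\frac{\ell_k(\bar h-q_k)}{1+\ell_k\bar h}
$$
together give $|\rho_k-1|\le(1+C\Theta e/\eta)\,e/y$. The $L^r$ norm of the right side is at most $C/(\sqrt j\,\eta)$.

Finally, (6.2) shows that
$$
D=\frac1\eta\operatorname{Im}\operatorname{tr}\{S(S-z)^{-1}\}=\frac1\eta\sum_k\frac{\ell_k|\rho_k|^2\operatorname{Im}q_k}{|1+\ell_k\bar h|^2}.
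$$
The variables $\rho_k$ and $(\operatorname{Im}q_k)/y$ are bounded in every $L^r$, so the last claim follows.

(b) The bounds on $\bar h$ follow from Lemma 6.2, since $c\operatorname{Im}h(1+\mathrm i)\le h(z)\le Ch(-1)$. Now $U\le C\Theta$, and the operator norm bounds above hold with $\eta$ replaced by $1$. The same calculation proves the remaining claims, using $|\rho_k-1|\le C\Theta e$. ∎

### Proof of Lemma 6.4

(a) Discard the rows with $w_i=0$, so that
$$
H=H(-x)=\Big(xA^{-1}+\frac1j\sum_k\ell_kg_kg_k^{\mathrm T}\Big)^{-1}.
$$
Put $t=j^{-1}\sum_k\ell_k/(1+\ell_k\bar h)$, which lies in $[c,C]$, and let $H_0=(xA^{-1}+tI)^{-1}$. The resolvent identity and (6.2) give
$$
\frac1j\operatorname{tr}H_0-h=\frac1j\sum_k\frac{\ell_k}{1+\ell_k\bar h}\Big\{\frac{\rho_k}jg_k^{\mathrm T}H_0H^{(k)}g_k-\frac1j\operatorname{tr}(H_0H)\Big\}.
$$
Since $\|H_0\|\le C$, each brace is $O(j^{-1/2})$ in $L^1$, by Lemma 6.3(b), (G3) and the rank-one bound. Thus (6.1) gives $t\bar h=(t/x)^a+o(1)$, while the hypothesis gives $t\bar h=c_*\bar h^\beta+o(1)$. Every limit point solves (6.3). In logarithms, (6.3) is a nonsingular linear system, so its solution is unique.

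(b) The value of $h_x$ is immediate. Take $x=1$ and replace $w_i$ by $w_i/(1+\epsilon w_i)$, where $\epsilon>0$. This preserves (A.1) and turns $H$ into $H_\epsilon=H(I+\epsilon H)^{-1}$. The argument in (a) now leads to the limiting equations $th=1$ and $h=(t+\epsilon)^{a-1}$. Hence $j^{-1}\operatorname{tr}H_\epsilon\xrightarrow{p}1/t(\epsilon)$, where $t(\epsilon)$ is the unique positive root of $t^{1/(1-a)}-t=\epsilon$. Moreover,
$$
0\le\frac1j\operatorname{tr}H^2-\frac{\operatorname{tr}H-\operatorname{tr}H_\epsilon}{j\epsilon}\le C\epsilon\Theta^3.
$$
Let $n\to\infty$ and then $\epsilon\downarrow0$, noting that $t(0)=1$ and $t'(0)=(1-a)/a$. ∎

### Proof of Theorems 4.1 and 4.2

Put $\Delta=\Delta_j$. Starred objects refer to $L^*=\operatorname{diag}(\lambda_k/\lambda_j)$. Unstarred objects refer to the matrix $L$ obtained from it by setting the $j$th entry to zero. The variable $q_j$ is the same for both, so
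$$
(S^*-z)^{-1}_{jj}=-\frac1{z(1+q_j)}.\tag{A.6}
$$
Write the coordinate vector of $\widehat\phi_j$ as $u_je_j+u^\perp$, with $u^\perp\perp e_j$. Define $\chi(z)=j^{-1/2}(S-z)^{-1}B^{\mathrm T}A^{1/2}g_j$. The coordinates other than $j$ of the eigenvector equation read $(S-\tau_j^*)u^\perp=-u_jj^{-1/2}B^{\mathrm T}A^{1/2}g_j$. Equivalently,
$$
\{I+(z-\tau_j^*)(S-z)^{-1}\}u^\perp=-u_j\chi(z).\tag{A.7}
$$
By (6.2), $\chi_j=0$ and, for $k\ne j$,
$$
\chi_k=\frac{\sqrt{\ell_k}\,\zeta_k}{1+\ell_kq_k},\qquad\zeta_k=\frac1jg_k^{\mathrm T}H^{(k)}g_j.\tag{A.8}
$$
Here $g_k$, $g_j$ and $H^{(k)}$ are independent.

**Sufficiency and the expansion.** Assume that $\Delta=o(j)$, and put $\eta_0=\{j(1+\Delta)\}^{-1/4}$. Then
$$
j\eta_0^2\to\infty,\qquad(1+\Delta)\eta_0^2\to0.
$$

*Step 1: A deformation.* For $s\ge1$, form $L_s$ by multiplying the entries of $L$ with $k<j$ by $s$ and dividing those with $k>j$ by $s$. Steps 1–3 concern $L_s$. Its entries satisfy
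$$
\sum_{k<j}\frac1{\ell_k}+\sum_{k>j}\ell_k\le\sum_{k\ne j}\frac{\ell_k}{(1-\ell_k)^2}\le\Delta.
$$
Thus $L_s$ is admissible, and Lemma 6.4(b) applies along every sequence $s=s_n$. All limits below are therefore uniform in $s$. Since $2h(-2)-h(-1)=\int\tau/(\tau+2)\,dQ$, we obtain
$$
\bar h(-1)\to1,\qquad\int\min(\tau,1)\,dQ\to0\quad\text{in }L^1.\tag{A.9}
$$
The integral is at most $C\Theta$, so it tends to zero in every $L^r$.

*Step 2: Balanced points.* Consider $z=x+\mathrm i\eta$ in the rectangle $1/2\le x\le2$, $\eta_0\le\eta\le1/4$. Call $z$ *balanced* if $\operatorname{Re}\bar h(z)=-1$. At such a point $|1+\ell_k\bar h|\ge|1-\ell_k|$, so Lemma 6.3 gives $|D|_r\le C\Delta y/\eta$. Because $\|f_i\|^2\le\Theta$,
$$
\int_{[1/4,4]}\frac{dQ}{|\tau-z|^2}\le\frac{4\Theta D}j.\tag{A.10}
$$
It follows that
$$
\frac y\eta=\mathbb E\int\frac{1+\tau}{|\tau-z|^2}\,dQ\le C+C\,\frac\Delta j\,\frac y\eta.
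$$
Hence every balanced point satisfies
$$
y\le C\eta,\qquad|D|_r\le C\Delta.\tag{A.11}
$$

Next, $H(z)+z^{-1}H(-1)=\sum_i\omega(\tau_i)f_if_i^{\mathrm T}$ with $\omega(\tau)=\tau(1+z)/\{z(\tau-z)\}$. Outside $[1/4,4]$ we have $|\omega|\le C\min(\tau,1)$. By (A.9)–(A.11), $\int|\omega|^2dQ\to0$ in every $L^r$. The Cauchy–Schwarz inequality and (A.4) give, uniformly over balanced points,
$$
\bar h(z)+z^{-1}\to0,\qquad\frac1j\mathbb E\|H(z)+z^{-1}H(-1)\|_{\mathcal F}^2\to0.\tag{A.12}
$$
These limits also hold on the whole top side of the rectangle, where $|\omega|\le C\min(\tau,1)$ for all $\tau$.

Balanced points thus have $\operatorname{Re}(1/z)\to1$. But $\operatorname{Re}(1/z)\ge8/5$ on the left side of the rectangle and $\operatorname{Re}(1/z)\le1/2$ on the right side. For large $n$, neither side contains a balanced point, so the sign of $1+\operatorname{Re}\bar h$ on each is its sign at the top corner. The function $F_s(x)=1+\operatorname{Re}\bar h(x+\mathrm i\eta_0)$, which is continuous in $(s,x)$, therefore satisfies
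$$
F_s(1/2)<0<F_s(2)\qquad\text{for all }s\ge1.\tag{A.13}
$$

*Step 3: A gap at the correct index.* Suppose that $F_s(x)=0$ with $x\in[1/2,2]$. For fixed $M$, (A.11) and Markov's inequality give
$$
\mathbb P\Big(\min_i|\tau_i-x|\le M\eta_0\Big)\le C(1+M^2)\eta_0^2\Delta\to0.\tag{A.14}
$$
Let $\bar\tau_i(s)=\mathbb E\min(\tau_i,3)$, and let $x_i(s)$ be the point of $[1/2,2]$ nearest to it. Both are continuous in $s$. If $\bar\tau_i(s)\in[1/2,2]$, Lemma 6.2(b) places $\tau_i$ within $\eta_0$ of it with probability at least $1-C/(j\eta_0^2)$. By (A.13) and (A.14), $F_s(x_i(s))$ never vanishes when $n$ is large. Its sign is thus constant in $s$.

For fixed $n$ and $s\to\infty$, we have $\tau_{j-1}\to\infty$ and $\tau_j\to0$ almost surely. So $x_{j-1}(s)=2$ and $x_j(s)=1/2$ for large $s$. Consequently,
$$
F_1(x_j(1))<0<F_1(x_{j-1}(1)).
$$
There is thus a balanced point $z_0=x_0+\mathrm i\eta_0$ for $L=L_1$ with $\bar\tau_j(1)<x_0<\bar\tau_{j-1}(1)$. By (A.12), $z_0\to1$. Lemma 6.2(b) and (A.14) now give
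$$
\frac{\tau_{j-1}-x_0}{\eta_0}\xrightarrow{p}\infty,\qquad\frac{x_0-\tau_j}{\eta_0}\xrightarrow{p}\infty.\tag{A.15}
$$

*Step 4: Restoring column $j$.* Take $z=z_0$. Lemma 6.3 and (A.11) give $1+q_j=O_p(\eta_0)$. By (A.6), $S^*$ has an eigenvalue within $O_p(\eta_0)$ of $z_0$. Interlacing gives $\tau_{j-1}^*\ge\tau_{j-1}$ and $\tau_{j+1}^*\le\tau_j$. By (A.15), that eigenvalue is $\tau_j^*$ with probability tending to one. This proves Theorem 4.2(a).

It also shows that $|z_0-\tau_j^*|\,\|(S-z_0)^{-1}\|=o_p(1)$. Hence (A.7) yields
$$
u^\perp=-u_j\{\chi(z_0)+o_p(\|\chi(z_0)\|)\}.\tag{A.16}
$$
Since $\ell_k/|1-\ell_k|\le2+\sqrt{2\Delta}$ and $y\le C\eta_0$,
$$
\frac{1-\ell_k}{1+\ell_kq_k}=\rho_k\,\frac{1-\ell_k}{1-\ell_k+\mathrm i\ell_ky}\to1
$$
in every $L^r$, uniformly in $k\ne j$. Define
$$
\xi_k=\frac{\sqrt N}j\,g_k^{\mathrm T}H^{(k)}(-1)g_j.
$$
By Lemma 6.3, $\xi_k$ and $\sqrt N\zeta_k$ are bounded in every $L^r$. By (A.5), its analog at $-1$, and (A.12),
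$$
\sup_{k\ne j}\mathbb E|\sqrt N\zeta_k+\xi_k|^2=\frac N{j^2}\sup_{k\ne j}\mathbb E\|H^{(k)}(z_0)+H^{(k)}(-1)\|_{\mathcal F}^2\to0.
$$
Substituting in (A.8) and summing over $k$, we obtain
$$
\mathbb E\Big\|\chi(z_0)+\frac1{\sqrt N}\sum_{k\ne j}\frac{\sqrt{\ell_k}}{1-\ell_k}\xi_ke_k\Big\|^2=o(\Delta/N).
$$
In particular, $\|\chi(z_0)\|=O_p(\sqrt{\Delta/N})$. Together with (A.16) and $1-u_j\le\|u^\perp\|^2$, this proves Theorem 4.2(b) and the sufficiency in Theorem 4.1.

*Step 5: Normality.* Let $H'$ be $H(-1)$ with columns $k_1,\dots,k_d$ removed. For $k$ among these indices, $H^{(k)}(-1)-H'$ is independent of $(g_k,g_j)$, has rank less than $d$, and has norm $O_p(1)$. Replacing $H^{(k)}(-1)$ by $H'$ therefore changes $\xi_k$ by $O_p(j^{-1/2})$.

Given $H'$ and $g_j$, the new variables are independent centered normals with common variance $Nj^{-2}\|H'g_j\|^2$. By (G3) and Lemma 6.4(b), this variance equals
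$$
\frac Nj\Big\{\frac{1-a}a+o_p(1)\Big\}=1+o_p(1).
$$
This proves Theorem 4.2(c).

**Necessity.** Assume that $u_j^2\xrightarrow{p}1$. We first locate $\tau_j^*$. By (A.6),
$$
\frac1{1+q_j(-1)}=(S^*+I)^{-1}_{jj}\le\frac1{1+\tau_j^*}+1-u_j^2.
$$
Deleting all columns $k>j$ increases $q_j(-1)$ and leaves an admissible matrix. Thus $q_j(-1)=O_p(1)$, and so $\tau_j^*=O_p(1)$.

Let $T=\sum_{k>j}\ell_k$. Applying (G4) to the first $j$ rows and the columns $k>j$ gives
$$
\tau_j^*\ge\frac{w_j}j\{T-C(j+\sqrt{jT})\}
$$
with probability tending to one. Hence $T=O(j)$, and both $L$ and $L^*$ are admissible. Applying (G2) to the leading $2j\times j$ block gives $1/\tau_j^*=O_p(1)$. Lemma 6.2(b), with a sufficiently large truncation level, now provides deterministic $x_0\in[c,C]$ such that $\tau_j^*=x_0+O_p(j^{-1/2})$.

Take $\eta=j^{-1/2}$ and $z=x_0+\mathrm i\eta$. By (A.7),
$$
u_j\|\chi(z)\|\le(1+|z-\tau_j^*|/\eta)\|u^\perp\|=o_p(1).\tag{A.17}
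$$
Also $\operatorname{Im}(S^*-z)^{-1}_{jj}\ge u_j^2\eta/|\tau_j^*-z|^2$, so (A.6) gives $1+q_j=O_p(\eta)$. By Lemma 6.3,
$$
y\le|1+\bar h|\le C\eta+C\sqrt{y\eta}.
$$
Therefore $|1+\bar h|\le C\eta$, and $|1+q_k|_2\le C\eta$ for all $k$.

Fix $k\ne j$. With probability at least $7/8$,
$$
|1+\ell_kq_k|\le|1-\ell_k|+C\ell_kj^{-1/2}.
$$
Given $H^{(k)}$ and $g_j$, the variable $\operatorname{Re}\zeta_k$ is centered normal with standard deviation $\|(\operatorname{Re}H^{(k)})g_j\|/j$. Lemma 6.2(c) thus gives $|\zeta_k|\ge cj^{-1/2}$ with probability at least $7/8$. By (A.8), with probability at least $3/4$,
$$
|\chi_k|^2\ge c\,d_k,\qquad\text{where }d_k=\frac{\ell_k}{j(1-\ell_k)^2+\ell_k^2}.
$$
Apply Markov's inequality to the sum of those $d_k$ for which this bound fails. It shows that $\|\chi\|^2\ge(c/2)\sum_{k\ne j}d_k$ with probability at least $1/2$. In view of (A.17), $\sum_{k\ne j}d_k\to0$.

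An index with $j(1-\ell_k)^2\le\ell_k^2$ would have $d_k\ge1/4$, so for large $n$ there is none. Hence $\Delta/j\le2\sum_{k\ne j}d_k\to0$. ∎

### Proof of Corollary 4.1

The $k$th term of $\Delta_j$ is $[4\sinh^2\{(k^\gamma-j^\gamma)/2\}]^{-1}$. If $\gamma\ge1$, then $|k^\gamma-j^\gamma|\ge|k-j|$, and $\Delta_j$ is bounded.

Let $\gamma<1$ and put $\varepsilon_j=\gamma j^{\gamma-1}$. The terms with $k>2j$ have sum $o(1)$. For $k=j+m\le2j$, we have $|k^\gamma-j^\gamma|\ge\varepsilon_j|m|/2$. The corresponding term, multiplied by $\varepsilon_j^2$, is thus at most $4/m^2$, and it tends to $1/m^2$ for fixed $m$. Hence $\Delta_j\sim\pi^2/(3\varepsilon_j^2)$, which is $o(j)$ exactly when $\gamma>1/2$. The limit law follows from Theorem 4.2 by truncating the sum over $m$, using the same domination and the moment bound on the $\xi_k$. ∎

### Proof of Theorem 5.1

Take $\ell_k=\lambda_k/\lambda_j$ and $T=\sum_{k>j}\ell_k$. Let $K'$ be formed from the first $j$ columns alone, an admissible choice, and let $\Pi$ be the orthogonal projection onto its range. Since $I-\Pi\preceq(I+K')^{-1}$, the Eckart–Young theorem and Lemma 6.2(a) give
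$$
\mathbb E\sum_{i>j}\tau_i\le\mathbb E\|(I-\Pi)B\|_{\mathcal F}^2=\frac Tj\,\mathbb E\operatorname{tr}\{A(I-\Pi)\}\le CT.
$$
Inequality (A.2) holds with $\mathcal I=\{1,\dots,j\}$ and $\mathcal J=\{1,\dots,2j\}$, whether or not $L$ is admissible. Square it and sum over an orthonormal basis of the range of $I-\widehat P_j$. By (G2),
$$
\operatorname{tr}\{L(I-\widehat P_j)\}\le T+O_p(1)\Big\{\sum_{i>j}\tau_i+\frac1j\|G_{\mathcal J\mathcal I^c}L_{\mathcal I^c}^{1/2}\|_{\mathcal F}^2\Big\}=O_p(T).\qquad∎
$$

### Proof of Theorem 5.2

Take $\ell_k=\lambda_k/\lambda_j$. Potter's bounds and dominated convergence give
$$
\frac1j\sum_k\frac{t\ell_k}{1+t\ell_k}\to\int_0^\infty\frac{t\,ds}{t+s^b}=c_bt^{1/b},\qquad\frac1j\sum_{k>j}\ell_k\to\frac1{b-1}.
$$
Thus $L$ is admissible, and Lemma 6.4 applies with $c_*=c_b$ and $\beta=1/b$. Put $\delta=(b-1)/\theta$ and $x_*=c_b^{b-\theta}$. Solving (6.3) and using (6.2) and Lemma 6.3(b), we obtain the following limits in probability for each $x>0$:
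$$
\frac1j\operatorname{tr}\{S(S+x)^{-1}\}\to t_xh_x=(c_b^b/x)^{1/\theta},\tag{A.18}
$$
$$
(S+x)^{-1}_{jj}\to\frac1{x(1+h_x)}=\frac{x^{p-1}}{x^p+x_*^p},\tag{A.19}
$$
$$
\frac1j\operatorname{tr}\{L(S+x)^{-1}\}\to\frac{t_x}x=(c_b^b/x)^{1-\delta}.\tag{A.20}
$$
Each side has the form $\int(\tau+x)^{-1}dM(\tau)$ for a measure $M$ on $[0,\infty)$. By the continuity theorem for Stieltjes transforms, the corresponding finite measures $(1+\tau)^{-1}dM(\tau)$ converge weakly in probability. It remains to identify the limits.

(a) Let $\tau(s)=c_b^b(c_\theta s)^{-\theta}$. The limit in (A.18) equals $\int_0^\infty\tau(s)/\{\tau(s)+x\}\,ds$. Hence $j^{-1}\#\{i:\tau_i>\tau(s)\}\to s$ for all $s>0$, and so $\tau_{\lceil sj\rceil}\to\tau(s)$.

(b) The left side of (A.19) is the transform of $\sum_i\langle\widehat\phi_i,\phi_j\rangle^2\delta_{\tau_i}$, with any remaining mass placed at zero. By Stieltjes inversion, the limit is the law of a variable $W$ such that $W/x_*$ has density
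$$
\frac{\sin\pi p}\pi\,\frac{w^{p-1}}{w^{2p}+2w^p\cos\pi p+1},\qquad w>0.
$$
By (a), the sum in (b) converges to $\mathbb P\{W\ge\tau(s)\}$. The substitution $y=w^{-p}$ gives the stated formula, since $\{x_*/\tau(s)\}^p=(sc_\theta/c_b)^b$.

(c) The left side of (A.20) is the transform of the measure $E\mapsto j^{-1}\operatorname{tr}\{L\mathbf 1_E(S)\}$. The limiting measure gives $[0,\tau]$ the mass $\frac{\sin\pi\delta}{\pi\delta}c_b^{b(1-\delta)}\tau^\delta$. Evaluating at $\tau(1)$ and using (a), we find
$$
R_j\xrightarrow{p}(b-1)\,\frac{\sin\pi\delta}{\pi\delta}\,c_b^bc_\theta^{1-b}=\Big(\frac{c_b}{c_\theta}\Big)^b\frac{\sin\pi\delta}{\sin(\pi/\theta)}.\qquad∎
$$
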